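# The Short-Infection Limit of Optimal Vaccination in Nonlocal Epidemic Models with Age and Space Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon vaccination problem of Azmi and Schlosser for an SVIR model with age structure, diffusion and nonlocal infection, as the ratio $\varepsilon$ of infectious period to lifespan tends to zero. We assume a constant mean infectious period, a regular kernel that is positive on the diagonal, and subcritical reinfection. We derive a reduced problem that does not contain $\varepsilon$. Its state constraint involves the whole history of the reproduction number, so it differs from the quasi-steady-state approximation. If the reduced problem is infeasible, every strategy leads to an outbreak of size bounded below independently of $\varepsilon$, and the optimal cost is of order $1/\varepsilon$. If it is feasible, then for almost every pair of control bounds the optimal costs converge to its value, and feedback laws come arbitrarily close to this value with prevalence $O(\varepsilon)$. For the lower control bound zero, the same holds for all but countably many upper bounds under a nondegeneracy condition, which we verify for a class of highly transmissible infections.

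***Key words***: epidemic models, optimal control, age-structured models, singular perturbation, feedback control

***MSC***: 35Q92, 92D30, 49J45, 35B25, 93B52

## 1 Introduction

An infection lasts days, while the population it circulates in is renewed over decades. Models for vaccination policy need both time scales. Azmi and Schlosser [3] formulated an optimal vaccination problem with age structure, spatial diffusion and nonlocal infection, in which the vaccine is given to finitely many age classes at finitely many centers. They point out that the two scales obstruct realistic computations: the time step has to resolve days, and their scheme along characteristics then needs the same step in age. They also ask for feedback laws.

This article removes the short time scale from the optimization problem. Let $\varepsilon$ be the mean infectious period in units of the lifespan, typically below $10^{-3}$, and let $\mathcal R(t)$ be the effective reproduction number. The natural guess for the limit $\varepsilon\to0$ is the quasi-steady-state approximation, in which infections occur at exactly the rate $m(t)\ge0$ that keeps $\mathcal R\le1$. This guess is wrong in general. The correct constraints are
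$$w(t):=w_0+\int_0^t(\mathcal R-1)\,dt'\le0,\qquad m\,w=0,$$
where $w$ is the limit of $\varepsilon$ times the logarithm of the prevalence. A campaign that pushes $\mathcal R$ below one therefore earns a credit, which may be spent later with $\mathcal R>1$. When the credit runs out, $\mathcal R$ must be back at exactly one, or an outbreak follows.

We prove that these constraints are necessary for avoiding outbreaks. We also prove that every nondegenerate trajectory that satisfies them, and stays below the maximal vaccination rate, can be realized by feedback. This holds for any number and size of centers.

### 1.1 The State Model

Let $\Omega\subset\mathbb R^d$ be a smooth, bounded, connected domain, and let $Q=(0,a_{\max})\times\Omega$, with points $z=(a,x)$. Put $\delta=\partial_t+\partial_a$ and $\Lambda f(z)=\int_Qk(z,z')f(z')\,dz'$. On a fixed interval $[0,T]$ we consider the SVIR model of [3] with fast transmission and removal:
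$$
\begin{aligned}
\delta S-\sigma_S\Delta S&=cV-(u+\mu+\varepsilon^{-1}\Lambda I)S,\\
\delta V-\sigma_V\Delta V&=uS-(\mu+c+\varepsilon^{-1}\varphi_1\Lambda I)V,\\
\delta I-\sigma_I\Delta I&=\varepsilon^{-1}\big((S+\varphi_1V+\varphi_2R)\Lambda I-I\big)-\mu I,\\
\delta R-\sigma_R\Delta R&=\varepsilon^{-1}\gamma I-(\mu+\varepsilon^{-1}\varphi_2\Lambda I)R.
\end{aligned}\tag{1}
$$
Here $\mu$ is the mortality, $c$ the waning rate, $\varphi_1,\varphi_2$ are relative susceptibilities, and $\gamma$ is the probability of surviving the infection. We impose Neumann conditions on $\partial\Omega$ and the birth law
$$S|_{a=0}=\int_0^{a_{\max}}\beta\,(S+V+I+R)\,da,\qquad V|_{a=0}=I|_{a=0}=R|_{a=0}=0.\tag{2}$$
The initial values are $I(0)=\varepsilon e^{w_0/\varepsilon}i_0$ with $w_0\le0$, and $(S,V,R)(0)=(S_0-I(0),V_0,R_0)$. The case $w_0=0$ corresponds to an endemic level of prevalence.

Admissible controls have the form
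$$u(t,z)=\sum_{j=1}^nu_j(t)\mathbb 1_{E_j}(z),\qquad \underline u\le u_j(t)\le\bar u,\tag{3}$$
where $0\le\underline u<\bar u<\infty$. Each $E_j$ has positive measure and is the product of an age interval and a measurable subset of $\Omega$. We identify $u$ with the vector $(u_j)$. The flux of cases is $i=I/\varepsilon$. The cost and the peak prevalence are
$$J_\varepsilon(u)=\frac12\int_0^T\big(\|i\|_2^2+\alpha|u|^2\big)dt,\qquad P_\varepsilon(u)=\max_{t\le T}\|I(t)\|_1,\tag{4}$$
with $\alpha\ge0$. This is the cost of [3] with weight $1/\varepsilon$ on $I$. We write $v_\varepsilon=\inf_uJ_\varepsilon(u)$.

To state the reduced problem, let $y=(S,V,R)$ and $q=S+\varphi_1V+\varphi_2R$. The reproduction number $\mathcal R(y)$ and the positive functions $\pi(y),\psi(y),\lambda(y)$ are defined by
$$q\,\Lambda\pi=\mathcal R\pi,\quad\Lambda^*(q\psi)=\mathcal R\psi,\quad\int_Q\pi=\int_Q\psi\pi=1,\quad\lambda=\Lambda\pi.\tag{5}$$
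Let $\sigma=\operatorname{diag}(\sigma_S,\sigma_V,\sigma_R)$ and
$$Ly=\mu y+(-cV,cV,0),\quad K(u)y=(uS,-uS,0),\quad G(y)=(-\lambda S,-\varphi_1\lambda V,\gamma\pi-\varphi_2\lambda R).$$
A *reduced process* is a triple $(u,m,y)$ with $u$ admissible, $m\in L^\infty(0,T)$, and $y\ge0$ continuous on $[0,T]\times\overline Q$ with $S>0$, such that
$$\delta y-\sigma\Delta y+Ly+K(u)y=m\,G(y),\qquad y(0)=y_0:=(S_0,V_0,R_0),\tag{6}$$
$$w(t):=w_0+\int_0^t(\mathcal R(y)-1)\,dt'\le0,\qquad m\ge0,\qquad mw=0.\tag{7}$$
Equation (6) carries Neumann conditions and the birth law (2) with $I=0$. The reduced cost is
$$J_0(u,m,y)=\frac12\int_0^T\big(m^2\|\pi(y)\|_2^2+\alpha|u|^2\big)dt.$$
Its infimum is denoted by $v_0$, with $v_0=\infty$ if there is no reduced process.

Our main result, Theorem 6.1, holds under Assumption 2.1 and gives the following alternative.

- If $v_0=\infty$, no strategy prevents an outbreak, and $v_\varepsilon$ is of order $1/\varepsilon$.
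- If $v_0<\infty$, then $v_\varepsilon\to v_0$, nearly optimal states converge along subsequences to optimal reduced ones, and feedback achieves $P_\varepsilon=O(\varepsilon)$.

The first statement holds for all bounds $(\underline u,\bar u)$ and the second for almost all. For a prescribed lower bound, such as the value $\underline u=0$ used in [3], the second holds for all but countably many $\bar u$, provided the reduced processes satisfy the nondegeneracy condition (R2) of Section 5.

### 1.2 Related Works

Well-posedness and optimality conditions for fixed $\varepsilon$ are studied in [3], and for related systems in [18]. Vaccine allocation in an age-structured SIR model is treated in [1].

The smallness of $\varepsilon$ has long been used for uncontrolled models. Andreasen [2] studied the local stability of age-structured equilibria in this regime, and Parsons and Earn [15] approximate the orbits of the SIR equations with births. Other singular limits of structured models appear in [5, 9]. Closest to our work are [12] and [6]. Jardón-Kojakhmetov, Kuehn, Pugliese and Sensi [12] describe the outbreaks of ODE models by an entry–exit function, whose analogue here is the return of $w$ to zero. Borsotti, Kuehn and Sensi [6] study optimal control of the entry–exit phenomenon in planar systems. The quiet period after the start of vaccination is the "honeymoon" of McLean and Anderson [14]. We are not aware of an earlier limit theorem for optimal vaccination in this regime with age or space structure.

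We borrow several ideas. The definition of $\mathcal R$ is from [10], and constrained limits of logarithms are familiar from adaptive dynamics [11]. The equation for $w$ resembles that of a particle with a unilateral constraint [16]. Our compactness argument follows Ball, Marsden and Slemrod [4]. Perturbing constrained trajectories inward goes back to Soner [17], and the proof as a whole has the form of a Γ-convergence argument [7].

### 1.3 Organization of the Paper

Section 2 proves bounds that are uniform in $\varepsilon$. Section 3 reduces the fast dynamics to two scalar equations. Section 4 identifies the limits of strategies without outbreaks, and Section 5 constructs the feedback. Section 6 contains the main theorem, and Section 7 gives explicit examples.

### 1.4 Notation

We write $\|\cdot\|_p$ for the norm of $L^p(Q)$. We use the Banach algebra
$$\mathcal W=\{\chi\in W^{1,\infty}(Q):D_x^2\chi\in L^1(Q)\}$$
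and the dual norm $\|f\|_*=\sup\{\int_Qf\chi:\|\chi\|_{\mathcal W}\le1\}$. Unless stated otherwise, the constants $C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $\varepsilon$, of time and of the control. The parameter $\varepsilon$ is always sufficiently small. Bounds on time derivatives are understood in integrated form.

## 2 Uniform Bounds for the State Equation

The following assumption is in force throughout.

**Assumption 2.1.**

1. The diffusion coefficients are positive continuous functions on $[0,a_{\max}]$. The functions $\mu,c,\beta\in C(\overline Q)$ are nonnegative, and $\int\beta(a,x)\,da>0$ for all $x\in\overline\Omega$. The constants satisfy $0\le\varphi_2\le\varphi_1<1$ and $0\le\gamma\le1$.
2. The kernel $k\ge0$ is Lipschitz, $k(z,z)>0$ on $\overline Q$, and $\Lambda,\Lambda^*$ map $L^1(Q)$ boundedly into $\mathcal W$.
3. The data $y_0,i_0$ are nonnegative and continuous on $\overline Q$, with $S_0>0$, $i_0\not\equiv0$ and $i_0|_{a=0}=0$. Moreover, $y_0$ satisfies (2) with $I=0$.
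4. We have $\varphi_2N^*\max k<1$, where $N^*$ bounds the total population of nonnegative solutions on $[0,T]$, for all controls and all $\varepsilon$.

One may always take $N^*=e^{T\|\beta\|_\infty}\|S_0+V_0+R_0\|_1$. The mapping property in item 2 holds for all $C^2$ kernels. It also holds for the kernel $(0.1-|x-x'|)^+$ of [3], whose second derivatives are finite measures. By duality, it gives $\|\Lambda f\|_\infty+\|\Lambda^*f\|_\infty\lesssim\|f\|_*$.

### 2.1 The Linear Equation

The Neumann heat semigroup is positive, preserves constants, and is strongly continuous on $C(\overline\Omega)$. For $\tau$ in bounded intervals it satisfies [8, Ch. 3], [13, Ch. 3]
$$\sqrt\tau\,\|\nabla e^{\tau\Delta}f\|_\infty+\tau\|\Delta e^{\tau\Delta}f\|_\infty\lesssim\|f\|_\infty,\qquad\big(e^{\tau\Delta}|\cdot-x|\big)(x)\lesssim\sqrt\tau.\tag{8}$$
Let $H(a,a')=\exp\big((\int_{a'}^a\sigma)\Delta\big)$, and define $H_I$ in the same way from $\sigma_I$.

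Consider $\delta y-\sigma\Delta y=f$ with the boundary conditions of (6) and additional susceptible births $B(t,x)$. As in [3, Sec. 2], the solution is given by Duhamel's formula along characteristics and a Volterra equation for the births. The maximum principle and Gronwall's inequality give
$$\|y(t)\|_\infty\lesssim\|y(0)\|_\infty+\sup_{[0,t]\times\Omega}|B|+[f]_t.\tag{9}$$
Here $[f]_t$ is the supremum, over all characteristics, of the integral of $\|f\|_{L^\infty(\Omega)}$ up to time $t$. We write $\mathcal Df$ for the solution with $y(0)=0$ and $B=0$.

If a continuous scalar function $p$ solves $\delta p-\sigma\Delta p=f$ with Neumann conditions, Green's formula gives, for $\chi\in\mathcal W$,
$$\frac d{dt}\int_Qp\chi=\int_Q\big(p\,\partial_a\chi+\sigma p\Delta\chi+f\chi\big)-\int_0^{a_{\max}}\!\!\int_{\partial\Omega}\sigma p\,\partial_\nu\chi-\int_\Omega[p\chi]_{a=0}^{a=a_{\max}}.\tag{10}$$
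In particular, $\|\partial_tp-f\|_*\lesssim\|p\|_\infty$.

**Lemma 2.2.** Let $f$ be continuous on $[0,T]\times\overline Q$, and let $E$ be $Q$ or one of the $E_j$. Then $\mathcal D(\theta\mathbb 1_Ef)$ is continuous for every $\theta\in L^1(0,T)$. Suppose that the primitives of a sequence $\theta_l$ tend to zero uniformly, and that $\int_J|\theta_l|\le C|J|+o(1)$ uniformly over intervals $J$. Then $\mathcal D(\theta_l\mathbb 1_Ef)\to0$ uniformly.

*Proof:* Without births, the solution at $(t,a,x)$ is
$$\int_{(t-a)^+}^t\theta(t')\,\big[H(a,a-t+t')(\mathbb 1_Ef)(t',a-t+t')\big](x)\,dt'.$$
It is continuous by dominated convergence. The interval $[t-\eta,t]$ contributes at most $C\eta+o(1)$. Split the remaining interval at the two times when the age enters and leaves the age interval of $E$. On each piece, (8) shows that the bracket is equicontinuous in $t'$, uniformly in $(t,a,x)$. Approximating it by step functions gives uniform convergence to zero.

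The births caused by this function form a continuous term $B$ that vanishes at $t=0$. The Volterra equation preserves continuity, and (9) completes the proof. □

### 2.2 The Nonlinear Equation

**Theorem 2.3.** For every admissible control, (1)–(2) has a unique continuous solution on $[0,T]$. It is nonnegative, and
$$\int_0^T\|i\|_1\,dt\lesssim1,\qquad\|y\|_\infty+\|I\|_\infty\lesssim1,\qquad S\gtrsim1.$$

*Proof:* The initial values satisfy (2). Hence (9) and Lemma 2.2, applied with four components, give a unique continuous local solution by contraction. For positivity, replace $\Lambda I$ by its positive part. With this coefficient frozen, the system is linear and cooperative, so its solution is nonnegative and solves (1). Since $\Lambda I\le N^*\max k$, the solution is global.

Integrating the equations for $S$ and $V$ gives $\int_0^T\!\int_Q(S+\varphi_1V)\Lambda i\le N^*(1+T\|\beta\|_\infty)$. The equation for $I$ gives
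$$\varepsilon\frac d{dt}\|i\|_1+(1-\varphi_2N^*\max k)\|i\|_1\le\int_Q(S+\varphi_1V)\Lambda i.$$
This proves the first bound. Duhamel's formula for $i$ yields
$$\varepsilon\|i(t)\|_\infty+\int_0^t\|i\|_\infty\lesssim1+\int_0^t\|y\|_\infty\|i\|_1.$$
Together with (9) and Gronwall's inequality, this proves the second bound.

By the first bound, $\min_xS$ decreases at most by a fixed factor along each characteristic. Choose $a_*>0$ with $\int_{a_*}^{a_{\max}}\beta\,da\gtrsim1$. The births at time $t$ are then bounded below in terms of the cohorts present at time $(t-a_*)^+$. Induction over steps of length $a_*$ gives $S\gtrsim1$. □

Thus $y(t)$ stays in a set $\mathcal K=\{y\in C(\overline Q)^3:0\le y\le A,\ S\ge1/A\}$. When a reduced process is given, we enlarge $A$ so that it also stays in $\mathcal K$.

## 3 Reduction of the Fast Dynamics

### 3.1 The Reproduction Number

Since $k$ is positive near the diagonal and $Q$ is connected, some iterated kernel $k^{(l)}$ is bounded below by a positive constant. The Krein–Rutman theorem therefore gives positive eigenfunctions, unique up to scaling, of $f\mapsto\Lambda(qf)$ and $f\mapsto\Lambda^*(qf)$. These operators are adjoint in $L^2(q\,dz)$, so the eigenvalues agree. Hence (5) is well defined, with $\pi=q\lambda/\mathcal R$.

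From now on, let $\chi=\psi\lambda$, $q_\sigma=\sigma_SS+\varphi_1\sigma_VV+\varphi_2\sigma_RR$ and $q_2=S+\varphi_1^2V+\varphi_2^2R$. Define
$$
\begin{aligned}
g(y)&=\int_Q\big(q\,\partial_a\chi+q_\sigma\Delta\chi+((1-\varphi_1)cV-\mu q)\chi\big)-\int_0^{a_{\max}}\!\!\int_{\partial\Omega}q_\sigma\partial_\nu\chi-\int_\Omega[q\chi]_{a=0}^{a=a_{\max}},\\
b_j(y)&=(1-\varphi_1)\int_{E_j}S\chi,\qquad\kappa(y)=\int_Q\chi\lambda\,(q_2-\gamma\varphi_2q/\mathcal R).
\end{aligned}\tag{11}
$$
These are the rates at which demography, vaccination and infection change $\mathcal R$. Since $\varphi_2\le\varphi_1$, we have
$$q_2-\gamma\varphi_2q\ge(1-\varphi_2)S.\tag{12}$$

**Lemma 3.1.** The following statements hold on $\mathcal K$.

1. $\mathcal R,\pi,\lambda,\psi\asymp1$ and $\|\lambda\|_{\mathcal W},\|\psi\|_{\mathcal W}\lesssim1$.
2. The maps $\mathcal R$, $\kappa$ and $\lambda,\psi:\mathcal K\to L^\infty(Q)$ are Lipschitz with respect to $\|\cdot\|_*$.
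3. The maps $g$, $b$, $\kappa$, the maps $\lambda,\psi:\mathcal K\to\mathcal W$, and the maps $\pi,G$ into continuous functions are bounded and Lipschitz with respect to $\|\cdot\|_\infty$.
4. $b_j\gtrsim1$. Also $\kappa\gtrsim1$ when $\mathcal R$ is sufficiently close to one.

*Proof:* We have $\mathcal R\asymp1$ because $\Lambda q\asymp1$. Iterating the eigenvalue equations $l$ times gives $\lambda\asymp\|\lambda\|_1$ and $\psi\asymp\|\psi\|_1$. The normalizations and Assumption 2.1 then give item 1.

The operator $\Pi_yf=\Lambda(q\lambda f)/(\mathcal R\lambda)$ is positive and preserves constants. Every product of $l$ such operators has a kernel $\gtrsim1$. It therefore contracts $\operatorname{osc}f=\max f-\min f$ by a fixed factor, and so $\operatorname{osc}f\lesssim\|\Pi_yf-f\|_\infty$.

Let primes refer to a second state $y'$. Testing $\Lambda(q'\lambda')=\mathcal R'\lambda'$ with $q\psi$ gives
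$$(\mathcal R'-\mathcal R)\int_Qq\psi\lambda'=\mathcal R\int_Q(q'-q)\psi\lambda'.\tag{13}$$
With $\eta=\|y'-y\|_*$, it follows that $|\mathcal R'-\mathcal R|\lesssim\eta$. Since $\|\Lambda((q'-q)\lambda')\|_\infty\lesssim\eta$, the function $f=\lambda'/\lambda$ satisfies $\|\Pi_yf-f\|_\infty\lesssim\eta$. Moreover, $\int q\lambda f=\mathcal R'+O(\eta)=\int q\lambda+O(\eta)$. Hence $f=1+O(\eta)$. The same argument applies to $\psi$, with the normalization $\int q\lambda\psi=\mathcal R$. The claim for $\kappa$ follows because $\chi\lambda$ is bounded in $\mathcal W$.

Item 3 follows by inserting item 2 into the eigenvalue equations. Item 4 follows from item 1 and (12). □

Let $y$ be continuous with values in $\mathcal K$, and let it solve the equation in (6) with a bounded right-hand side $f$. By (10), (13) and the continuity of $t\mapsto\lambda$ in $\mathcal W$,
$$\frac d{dt}\mathcal R(y)=g(y)-b(y)\cdot u+\int_Q\chi\,(f_1+\varphi_1f_2+\varphi_2f_3).\tag{14}$$
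In particular, every reduced process satisfies $w\in W^{2,\infty}(0,T)$ and
$$\ddot w=g(y)-b(y)\cdot u-\kappa(y)m.\tag{15}$$
Almost everywhere on $\{w=0\}$ we have $\dot w=\ddot w=0$, so the incidence there is $m=(g-b\cdot u)/\kappa$.

### 3.2 Two Scalar Equations

For a solution $(y_\varepsilon,i_\varepsilon)$ of (1) with control $u_\varepsilon$, put
$$m_\varepsilon=\int_Q\psi(y_\varepsilon)\,i_\varepsilon,\qquad s_\varepsilon=\mathcal R(y_\varepsilon)-1,\qquad h=\varepsilon^{2/3},$$
$$\omega(t)=\varepsilon^{1/6}+\sup\Big\{\int_Jm_\varepsilon:\ J\subset[0,t]\text{ an interval},\ |J|\le2h\Big\}.$$
Since $m_\varepsilon\asymp\|i_\varepsilon\|_1$, Theorem 2.3 gives $\int_0^Tm_\varepsilon\lesssim1$ and $\varepsilon m_\varepsilon\lesssim1$.

**Theorem 3.2.** For every admissible control, $m_\varepsilon>0$, $\|i_\varepsilon\|_\infty\lesssim m_\varepsilon$, and
$$\varepsilon\dot m_\varepsilon=(s_\varepsilon+\varepsilon r_\varepsilon)m_\varepsilon,\qquad\dot s_\varepsilon=g(y_\varepsilon)-b(y_\varepsilon)\cdot u_\varepsilon-\kappa_\varepsilon m_\varepsilon.\tag{16}$$
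Here $|r_\varepsilon|\lesssim1+m_\varepsilon$, and
$$\Big|\frac{i_\varepsilon}{m_\varepsilon}-\pi(y_\varepsilon)\Big|\lesssim\omega+\mathbb 1_{\{\min(t,a)<2h\}},\qquad|\kappa_\varepsilon-\kappa(y_\varepsilon)|\lesssim\omega+\mathbb 1_{\{t<2h\}}.\tag{17}$$

*Proof:* We drop the index $\varepsilon$, except on $\kappa_\varepsilon$. By (10) and Lemma 3.1,
$$\|\partial_ty\|_*+|\dot s|+\|\partial_t\lambda\|_\infty+\|\partial_t\psi\|_\infty\lesssim1+m,\qquad\|\varepsilon\partial_ti-q\Lambda i+i\|_*\lesssim\varepsilon\|i\|_\infty.\tag{18}$$

*Step 1: the size of $i$.* Since $\int\psi q\Lambda i=\mathcal Rm$, (18) gives
$$\varepsilon\dot m=sm+\varepsilon\,O(\|i\|_\infty+m+m^2).$$
By the maximum principle, $\|i\|_\infty\le p$, where $\varepsilon\dot p=-p+C_1m$ and $p(0)=\|i(0)\|_\infty$. While $m>0$, the ratio $X=p/m$ satisfies
$$\varepsilon\dot X\le C_1-\mathcal RX+C\varepsilon X(1+m+X),\qquad X(0)\lesssim1.$$
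Let $\mathcal R_*=\inf_{\mathcal K}\mathcal R$. As long as $C\varepsilon X\le\mathcal R_*/2$, this implies
$$X\le\big(X(0)+2C_1/\mathcal R_*\big)\exp\Big(C\int_0^T(1+m)\Big)\lesssim1.$$
For small $\varepsilon$, the bound therefore persists on $[0,T]$. As $p>0$, it also keeps $m$ positive. This proves $\|i\|_\infty\lesssim m$ and the first equation in (16).

*Step 2: the force of infection.* The function $f=\Lambda i/(m\lambda)$ is bounded. By (18) and Step 1,
$$\varepsilon\partial_tf=\mathcal R\,(\Pi_{y(t)}f-f)+\varepsilon\,O(1+m)$$
uniformly on $Q$. The propagator of the homogeneous equation is positive and preserves constants. Over a time interval of length $\varepsilon$, the $l$-th term of its Dyson series has a kernel $\gtrsim1$. Hence it contracts oscillations by a fixed factor, and
$$\operatorname{osc}f(t)\lesssim e^{-t/(C\varepsilon)}+\int_0^te^{-(t-t')/(C\varepsilon)}(1+m(t'))\,dt'.$$
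Since $\int\psi\pi f=1$, we conclude that $\Lambda i=m\lambda\,(1+O(\omega))$ for $t\ge h$.

*Step 3: the profile of $i$.* Let $t,a\ge2h$, $0\le\tau\le h$ and $\omega=\omega(t)$. The reaction terms for $y$ are $O(1+m)$, so
$$y(t-\tau,a-\tau)=H(a-\tau,a-2h)\,y(t-2h,a-2h)+O(\omega).$$
By (8), (18) and the Lipschitz bound on $\lambda$,
$$|(q\lambda)(t-\tau,a-\tau,x')-(q\lambda)(t,a,x)|\lesssim\omega+\tau/h+|x-x'|/\sqrt h.$$
Put $\Theta(\tau)=\exp(-\varepsilon^{-1}\int_{t-\tau}^t\mathcal R)$. By Step 1, $e^{-\tau/\varepsilon}m(t-\tau)=m(t)\Theta(\tau)(1+O(\omega))$. We insert these facts and Step 2 into
$$i(t,a)=e^{-h/\varepsilon}H_I(a,a-h)\,i(t-h,a-h)+\frac1\varepsilon\int_0^he^{-\tau/\varepsilon}H_I(a,a-\tau)\,[q\Lambda i-\varepsilon\mu i](t-\tau,a-\tau)\,d\tau.$$
Using the last estimate in (8), we obtain
$$\frac{i(t,a)}{m(t)}=O(\Theta(h))+\frac1\varepsilon\int_0^h\Theta(\tau)\Big((q\lambda)(t,a)+O\big(\omega+\sqrt{\tau/h}\big)\Big)d\tau=\frac{q\lambda}{\mathcal R}+O(\omega).$$
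The last equality uses $\mathcal R(t-\tau)=\mathcal R(t)+O(\omega)$ and $\sqrt{\varepsilon/h}=\varepsilon^{1/6}$. This is the first estimate in (17).

Finally, (14) gives the equation for $s$, with $\kappa_\varepsilon m=\int\chi(q_2\Lambda i-\gamma\varphi_2i)$. The second estimate in (17) follows from the first. □

Extend $G$ to $C(\overline Q)^3$ by composing it with the pointwise projection onto $\mathcal K$. For bounded $u$ and $m$, equation (6) then has a unique continuous solution, by contraction.

**Corollary 3.3.** For every admissible control $u_\varepsilon$,
$$P_\varepsilon^2/\varepsilon\lesssim J_\varepsilon\lesssim1+P_\varepsilon/\varepsilon,\qquad\varepsilon\log m_\varepsilon(t)=w_0+\int_0^ts_\varepsilon+O(\varepsilon).\tag{19}$$
If $y$ solves (6) with bounded $u$ and $m$, then
$$\|y_\varepsilon(t)-y(t)\|_\infty\lesssim\omega(t)+\sup_{[0,t]}\big\|\mathcal D\big[K(u-u_\varepsilon)y+(m_\varepsilon-m)G(y)\big]\big\|_\infty.\tag{20}$$

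*Proof:* We have $\|i_\varepsilon\|_2\asymp m_\varepsilon$ and $P_\varepsilon\asymp\varepsilon\max m_\varepsilon$. By (16), $m_\varepsilon$ changes at most by a fixed factor in time $\varepsilon$. Together with $\int m_\varepsilon\lesssim1$, this gives the bounds on $J_\varepsilon$, and also $\varepsilon m_\varepsilon\lesssim\omega$. Integrating (16) gives the rest of (19).

The function $y_\varepsilon$ solves (6) with inputs $(u_\varepsilon,m_\varepsilon)$, up to errors in the initial value, the births and the right-hand side. By (17), each of these contributes $O(\omega)$ to (9). Subtract the equation for $y$ and apply Gronwall's inequality with the integrable weight $1+m_\varepsilon$. This gives (20). □

## 4 Limits of Strategies Without Outbreaks

A small prevalence still allows $m_\varepsilon$ to be very large. The next lemma shows that its mass nevertheless cannot concentrate in time.

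**Lemma 4.1.** For every admissible control and every interval $J\subset[0,T]$, we have $\int_Jm_\varepsilon\lesssim|J|+P_\varepsilon^{1/3}$.

*Proof:* We drop the index $\varepsilon$ and may assume that $P$ is small. Integrating the identity
$$\varepsilon\frac d{dt}(sm)=s^2m+\varepsilon m(sr+\dot s)$$
gives $\int_0^Ts^2m\lesssim P$. The function $\tilde s=s+\gamma\varphi_2\varepsilon\int\chi i$ equals $s+O(P)$, so also $\int_0^T\tilde s^2m\lesssim P$. By (14), (18) and (12),
$$\frac{d\tilde s}{dt}=g-b\cdot u-\int_Q\chi\,(q_2-\gamma\varphi_2q)\Lambda i+O\big(P(1+m)\big)\le C-m/C.$$
Apply this to the truncation of $\tilde s$ at the levels $\pm\theta$. We get $\int_Jm\,\mathbb 1_{\{|\tilde s|<\theta\}}\lesssim|J|+\theta$. Hence $\int_Jm\lesssim|J|+\theta+P/\theta^2$, and we choose $\theta=P^{1/3}$. □

**Theorem 4.2.** Let $u_\varepsilon$ be admissible controls with $P_\varepsilon(u_\varepsilon)\to0$ along a sequence $\varepsilon\to0$. Then there is a reduced process $(u,m,y)$ such that, along a subsequence:

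- $u_\varepsilon\to u$ weakly\* in $L^\infty$;
- $y_\varepsilon\to y$ and $\varepsilon\log m_\varepsilon\to w$ uniformly;
- $i_\varepsilon\to m\pi(y)$ weakly as measures.

Along this subsequence, $J_0(u,m,y)\le\liminf J_\varepsilon(u_\varepsilon)$.

*Proof:* By Lemma 4.1, $\omega(T)\to0$. Along a subsequence, the primitives of $m_\varepsilon$ converge uniformly to the primitive of some $m\ge0$ in $L^\infty$, and $u_\varepsilon$ has a weak\* limit $u$. Let $y$ solve (6) with the extended $G$. By (20) and Lemma 2.2, $y_\varepsilon\to y$ uniformly. Thus $y$ stays in $\mathcal K$, and the extension plays no role.

By (19), $\varepsilon\log m_\varepsilon\to w$ uniformly. Since $\varepsilon m_\varepsilon\lesssim1$, we have $w\le0$. On compact subsets of $\{w<0\}$, the function $m_\varepsilon$ is exponentially small, so $mw=0$. The convergence of $i_\varepsilon$ follows from (17). The last claim is the lower semicontinuity of $L^2$ norms. □

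## 5 Realization by Feedback

Near $\mathcal R=1$, system (16) behaves like an oscillator with period of order $\sqrt\varepsilon$. To attain the reduced cost, we damp these oscillations and steer $w$ accurately back to zero after each excursion, all within the control bounds.

In view of (15), we call $g-b\cdot u$ the *force*. Its possible values form the interval $[F_-(y),F_+(y)]$, where
$$F_-(y)=g(y)-\bar u\sum_jb_j(y),\qquad F_+(y)=g(y)-\underline u\sum_jb_j(y).$$
A reduced process is *regular* if it satisfies two conditions:

- **(R1)** $\operatorname{ess\,sup}u_j<\bar u$ for all $j$.
- **(R2)** $F_+(y(t))>0$ whenever $t$ is the limit of a strictly decreasing sequence of zeros of $w$.

Condition (R2) says that, when an endemic phase starts or continues, $\mathcal R$ would increase under minimal vaccination if there were no infections.

**Lemma 5.1.** If $\operatorname{ess\,inf}u_j>\underline u$ for all $j$, then (R2) holds.

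*Proof:* At a time $t$ as in (R2) we have $\dot w(t)=0$, so $\kappa>0$ nearby. If $F_+(y(t))\le0$, then (15) makes $w$ strictly concave near $t$. Its zeros then cannot accumulate at $t$. □

### 5.1 Preliminaries

Fix a regular process. We write $F_\pm,\kappa$ for the values along it and set $F=g-b\cdot u=\ddot w+\kappa m$. By (R1), there is $\rho>0$ with $F_-+2\rho\le F\le F_+$ almost everywhere. Let
$$Z=\{w=0\},\qquad Z_+=\{w=\dot w=0,\ F_+>0\},$$
$$D_\varepsilon(t)=\|u_\varepsilon-u\|_{L^1(0,t)}+\|m_\varepsilon-m\|_{L^2(0,t)}.$$
We have $\omega\lesssim\varepsilon^{1/6}(1+D_\varepsilon)$. Therefore (17), (19) and (20) give, at time $t$,
$$\|y_\varepsilon-y\|_\infty+|s_\varepsilon-\dot w|+|\varepsilon\log m_\varepsilon-w|+\|i_\varepsilon-m\pi(y)\|_{L^2((0,t)\times Q)}\lesssim D_\varepsilon(t)+\varepsilon^{1/6}.\tag{21}$$

To *apply a force* $F_\varepsilon$ means the following. First clip $F_\varepsilon$ to $[F_-(y_\varepsilon),F_+(y_\varepsilon)]$. Then let $u_\varepsilon(t)$ be the projection of $u(t)+\xi(1,\dots,1)$ onto $[\underline u,\bar u]^n$, with $\xi\in\mathbb R$ chosen to produce the clipped force. Any two such projections are ordered componentwise, and $b_j\gtrsim1$. Hence $u_\varepsilon(t)$ is unique and Lipschitz in $(y_\varepsilon,F_\varepsilon)$, and
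$$|u_\varepsilon-u|\lesssim|F_\varepsilon-F|+\|y_\varepsilon-y\|_\infty.\tag{22}$$
For fixed $\varepsilon$, the forces used below are Lipschitz functions of the state. The state at time $t$ is in turn Lipschitz in the control in $L^1(0,t)$. So the closed loop has a unique solution, by contraction.

We call a time $t$ *attainable* if, for every tolerance $\zeta>0$, there are controls $u_\varepsilon$ on $[0,t]$ with these properties:

- They consist of finitely many such feedback laws, with switching times independent of $\varepsilon$.
- $\limsup_{\varepsilon\to0}D_\varepsilon(t)\le\zeta$ and $\sup_{[0,t]}m_\varepsilon=O(1)$.
- If $t\in Z_+$, then $\log m_\varepsilon(t)=O(1)$ and $s_\varepsilon(t)=O(\sqrt\varepsilon)$.

The constants here may depend on $\zeta$. The time $0$ is attainable, because $m_\varepsilon(0)\asymp e^{w_0/\varepsilon}$ and $s_\varepsilon(0)=\dot w(0)+O(\varepsilon)$. Our goal is to show that $T$ is attainable.

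### 5.2 Keeping the Infection Suppressed

**Lemma 5.2.** Let $t_0\in\{w<0\}\cup Z_+\cup\{0\}$ be attainable. Suppose that $\ddot w\ge F_-+\rho$ almost everywhere on $J=[t_0,t_1]$, and that $\|m\|_{L^2(J)}$ is sufficiently small. Then for every $\zeta>0$ there are feedback controls on $[0,t_1]$ with $\sup m_\varepsilon=O(1)$ and
$$\limsup_{\varepsilon\to0}D_\varepsilon(t_1)\le\zeta+C\|m\|_{L^2(J)}.$$
Neither $C$ nor the required smallness depends on $J$.

*Proof:* Take $0<\eta<\rho/2$. Reach $t_0$ with a tolerance $\zeta'$, to be chosen after $\eta$, and apply the force $\ddot w-\eta$ on $J$. While $D_\varepsilon$ stays below a small fixed constant, (21) shows that clipping can only lower this force. Hence
$$\dot s_\varepsilon\le\ddot w-\eta-\kappa_\varepsilon m_\varepsilon.\tag{23}$$
We claim that, during this time, $m_\varepsilon$ is bounded and tends to zero in $L^2$. Granting the claim, (21) and (22) give
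$$D_\varepsilon(t)\lesssim\zeta'+\eta+\|m\|_{L^2(J)}+\int_{t_0}^tD_\varepsilon+o(1).$$
By Gronwall's inequality, $D_\varepsilon$ then stays small on all of $J$, and the lemma follows.

Suppose first that $w(t_0)<0$. Then $w-\eta(t-t_0)^2/2\le-3\theta$ on $J$ for some $\theta>0$. While $\varepsilon\log m_\varepsilon\le-\theta$, the last term in (23) is exponentially small. Integrating twice gives $\varepsilon\log m_\varepsilon\le-3\theta+C\zeta'+o(1)$. For small $\zeta'$ the bound persists, and the claim follows.

Now suppose that $w(t_0)=0$. Then $m_\varepsilon(t_0)=O(1)$ and $s_\varepsilon(t_0)=\dot w(t_0)+O(\sqrt\varepsilon)$. For a large constant $B$, consider the maximal interval starting at $t_0$ on which
$$m_\varepsilon\le B\exp\big(-\eta(t-t_0)^2/(4\varepsilon)\big).$$
On it, $s_\varepsilon=\dot w(t_0)+O(t-t_0)+o(1)$. If $\dot w(t_0)=0$, then $\kappa_\varepsilon>0$ within a fixed distance of $t_0$, except possibly for $t<2h$. If $\dot w(t_0)<0$, then $t_0=0$ and $m_\varepsilon\lesssim e^{-t/(C\varepsilon)}$ within a fixed distance of $t_0$.

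In both cases, the negative part of $\kappa_\varepsilon m_\varepsilon$ has integral $o(\sqrt\varepsilon)$. Integrating (23) twice and using $w\le0$, we obtain for small $\varepsilon$
$$\log m_\varepsilon\le B_0+B_0\frac{t-t_0}{\sqrt\varepsilon}-\frac{\eta(t-t_0)^2}{2\varepsilon},$$
with $B_0$ independent of $B$. If $\log B>B_0+B_0^2/\eta$, this strictly improves the assumed bound. That bound therefore persists, which proves the claim. □

### 5.3 Tracking Near an Endemic Phase

**Lemma 5.3.** Let $\eta,\bar M,B,\theta>0$. There are $B',\tau_0,\theta'>0$ with the following property. Let $e=(e_1,e_2)$ solve
$$e_1'=e_2+\xi_1,\qquad e_2'=-M(\tau)(\exp e_1-1)-\eta(\tanh e_1+\tanh e_2)+\xi_2$$
on $[0,\tau_1]$, with $|e(0)|\le B$ and $0\le M\le\bar M$. Suppose that $\operatorname{osc}M\le\theta'$ and $\int|\xi|\le\theta'$ on every subinterval of length at most $2\tau_0$. Then $|e|<B'$ throughout, and $|e|\le\theta$ for $\tau\ge\tau_0$.

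*Proof:* We may assume $\theta\le B$. For constant $M$ and $\xi=0$, the proper function
$$\tfrac12e_2^2+M(\exp e_1-1-e_1)+\eta\log\cosh e_1$$
has derivative $-\eta e_2\tanh e_2$. By LaSalle's principle it decreases to zero. By Dini's theorem, the convergence is uniform for $|e(0)|\le B$ and $0\le M\le\bar M$. So these solutions satisfy $|e|\le B'-1$ always and $|e|\le\theta/2$ after time $\tau_0$, for suitable $B'$ and $\tau_0$.

For small $\theta'$, continuous dependence gives the assertion on $[0,2\tau_0]$. Now restart the argument at $\tau_0,2\tau_0,\dots$. □

**Lemma 5.4.** For each $t_*\in Z_+$ there is $\ell>0$ with the following property. Let $J=[t_0,t_1]\subset[0,T]$ lie within distance $\ell$ of $t_*$, and let $t_0$ be attainable. Suppose that either

(a) $t_0\in Z_+$, or

(b) $t_1\in Z_+$, $w<0$ on $[t_0,t_1)$, and $w(t_0)+\dot w(t_0)(t_1-t_0)>0$.

Then $t_1$ is attainable.

*Proof:* After decreasing $\rho$, we have $F_+\ge2\rho$ and $\kappa\ge\rho$ near $t_*$. Put $\mathcal F(t)=[F_-(t)+2\rho,F_+(t)]$. We choose small parameters in the order $\ell,\eta,\theta,\zeta',\theta_1$, where $\zeta'$ is the tolerance at $t_0$. Only $\ell$ has to be independent of $J$. The constants $C$ below are independent of $J$ and of these parameters.

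*Step 1: a plan with continuous incidence.* We construct $w^\sharp\le0$ in $W^{2,\infty}(J)$ and a continuous $m^\sharp$, with $0\le m^\sharp\le C$ and $m^\sharp w^\sharp=0$, such that $F^\sharp=\ddot w^\sharp+\kappa m^\sharp$ satisfies
$$\operatorname{dist}(F^\sharp(t),\mathcal F(t))\le\theta\ \text{ a.e.},\qquad\|F^\sharp-F\|_{L^1(J)}+\|m^\sharp-m\|_{L^2(J)}\le\theta.\tag{24}$$
We also require $m^\sharp(t_0)>0$ in case (a), and $w^\sharp(t_1)=\dot w^\sharp(t_1)=0$ if $t_1\in Z_+$. In case (b), take $w^\sharp=w$ and $m^\sharp=0$.

In case (a), call the components of $J\cap\{w<0\}$ excursions. Let $t'$ be an endpoint of an excursion with $w(t')=\dot w(t')=0$. Then $F=\ddot w<0$ on sets of positive measure arbitrarily close to $t'$. Hence $0\in\mathcal F(t')$.

Keep finitely many excursions, so that the others have small total length, and replace $w$ by zero on the others. If a retained excursion runs from $t_0$ to $t'$, replace $w$ on it by $\vartheta^2w(t'-(t'-t)/\vartheta)$, extended by zero on the left, with $\vartheta<1$ close to one. This defines $w^\sharp$. Its zero set is a finite union of intervals, and the first one starts at $t_0$ and has positive length.

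On this zero set we have $\kappa m=F\in\mathcal F\cap[0,\infty)$, except on a set of small measure. Approximate $\kappa m$ there in $L^2$ by a positive continuous function. Project that function onto $\mathcal F(t)\cap[0,\infty)$, and cut it off to zero very close to the retained excursions. Call the result $\kappa m^\sharp$. The cutoff respects (24), because $\mathcal F$ is continuous and contains $0$ at the original endpoints. Sufficiently fine approximations therefore give (24).

*Step 2: room for the feedback.* In case (a), let $\hat w=p_\varepsilon=0$. In case (b), the tangent of $w$ at $t_0$ reaches zero before $t_1$. Let $\hat w$ be the minimum of this tangent and zero, with its corner mollified. Then $\hat w\le0$ is concave, agrees with the tangent near $t_0$, and vanishes near $t_1$. Moreover, $\int_J|\ddot{\hat w}|=\dot w(t_0)\le C\ell$. Put
$$w^*=(1-\eta)w^\sharp+\eta\hat w+p_\varepsilon,\qquad m^*=(1-\eta)m^\sharp.$$
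Choose a smooth $\tilde m$ with $m^*<\tilde m\le m^*+\theta_1$, and define
$$\bar m=\tilde m\exp(w^*/\varepsilon),\qquad e_1=\log(m_\varepsilon/\bar m),\qquad e_2=(s_\varepsilon-\dot w^*)/\sqrt\varepsilon.$$

In case (b), $p_\varepsilon$ is an affine function times a fixed cutoff that equals one near $t_0$ and zero near $t_1$. We choose it so that $e(t_0)=0$. By (21), its coefficients are $O(\zeta')+o(1)$. For small $\zeta'$ and $\varepsilon$, we thus have $w^*\le0$ and $|\ddot p_\varepsilon|\le\theta$.

In both cases $m^*w^*=0$, and so $|\bar m-m^*|\le\theta_1$. Also $|e(t_0)|\le B$, with $B$ independent of $\varepsilon$ and of $\theta_1\le1$. In case (a) this uses $m^*(t_0)>0$ and the attainability of $t_0$.

*Step 3: the feedback.* We apply the force
$$F_\varepsilon=\ddot w^*+\kappa(y_\varepsilon)m^*-\frac{\rho\eta}4(\tanh e_1+\tanh e_2).\tag{25}$$
Take $\theta\le\rho\eta/4$. Since $\ddot{\hat w}\le0$ and $F_+\ge2\rho$, estimates (21) and (24) give
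$$F_\varepsilon\le F_+(y_\varepsilon)-\rho\eta+C(D_\varepsilon+\varepsilon^{1/6}).$$
Hence $F_\varepsilon\le F_+(y_\varepsilon)$ while $D_\varepsilon\le c_1\eta$, where $c_1>0$ is independent of $\ell$. During this time also $F_\varepsilon\ge F_-(y_\varepsilon)+2\rho-C_J\eta$, where $C_J$ may depend on $J$. So for small $\eta$ there is no clipping.

In the time $\tau=(t-t_0)/\sqrt\varepsilon$, system (16) then becomes the system of Lemma 5.3, with gain $\rho\eta/4$ and
$$M=\kappa(y_\varepsilon)m^*,\qquad\xi_1=\sqrt\varepsilon\,(r_\varepsilon-\dot{\tilde m}/\tilde m),\qquad\xi_2=(M-\kappa_\varepsilon\bar m)\exp e_1.$$

*Step 4: closing the estimates.* Consider the maximal interval starting at $t_0$ on which $D_\varepsilon\le c_1\eta$ and $|e|\le B'$. On it, $m_\varepsilon$ is bounded and $0\le M\le C$. By (18) and Lemma 3.1, $\kappa(y_\varepsilon)$ is Lipschitz in $t$, uniformly in $\varepsilon$. Hence the oscillation of $M$ on $\tau$-intervals of bounded length tends to zero.

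On such intervals, (17) bounds $\int|\xi|$ by a fixed multiple of $\theta_1$ plus $o(1)$. Here we use that the layer $t<2h$ has $\tau$-length $2\varepsilon^{1/6}$. For small $\theta_1$ and $\varepsilon$, Lemma 5.3 therefore gives $|e|<B'$, and $|e|\le\theta$ for $t\ge t_0+\tau_0\sqrt\varepsilon$. Together with (22), (24) and (25), this yields
$$\|m_\varepsilon-m\|_{L^2(t_0,t)}\le C(\eta\sqrt\ell+\theta+\theta_1)+o(1),\qquad\|u_\varepsilon-u\|_{L^1(t_0,t)}\le C(\eta\ell+\theta)+o(1).$$
Thus $D_\varepsilon(t)\le\zeta'+C(\eta\sqrt\ell+\theta+\theta_1)+o(1)$.

Fix $\ell$ with $C\sqrt\ell\le c_1/4$, and take $\theta,\zeta',\theta_1$ small compared with $\eta$. Then $D_\varepsilon\le c_1\eta/2$, so the maximal interval is all of $J$. Here $\eta$ can be arbitrarily small. If $t_1\in Z_+$, then $w^*(t_1)=\dot w^*(t_1)=0$, and the bound on $e(t_1)$ gives the last condition of attainability. □

### 5.4 The Realization Theorem

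**Theorem 5.5.** Let $(u,m,y)$ be a regular reduced process and let $\zeta>0$. There are admissible controls $u_\varepsilon$, given by finitely many state feedback laws with switching times independent of $\varepsilon$, such that $P_\varepsilon(u_\varepsilon)\le C_\zeta\,\varepsilon$ and
$$\limsup_{\varepsilon\to0}\Big(\|u_\varepsilon-u\|_{L^2(0,T)}+\sup_t\|y_\varepsilon-y\|_\infty+\|i_\varepsilon-m\pi(y)\|_{L^2((0,T)\times Q)}\Big)\le\zeta.$$
In particular, $\limsup_{\varepsilon\to0}v_\varepsilon\le J_0(u,m,y)$.

*Proof:* By (21) and the boundedness of the controls, it suffices to show that all times in $\{w<0\}\cup Z_+\cup\{0,T\}$ are attainable. Suppose not, and let $t_*$ be the infimum of those that are not. We show that all times in $[t_*,t_*+\ell]\cap[0,T]$ are attainable for some $\ell>0$, which is a contradiction.

*Case 1: $t_*\in Z_+$.* We first show that $t_*$ is attainable. This is clear if $t_*=0$. If zeros of $w$ accumulate at $t_*$ from the left, the nearby ones belong to $Z_+$, and Lemma 5.4(a) applies.

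Otherwise $w(t)/(t_*-t)$ is negative just before $t_*$ and tends to zero. Its derivative is then positive at times $t_0$ arbitrarily close to $t_*$. This is the inequality in Lemma 5.4(b), so $t_*$ is again attainable. Lemma 5.4(a) with $t_0=t_*$ now gives the claim.

*Case 2: $t_*\notin Z_+$.* By (R2), $w<0$ on $(t_*,t_*+\ell]\cap[0,T]$ for small $\ell$. Moreover, $\ddot w\ge F_-+\rho$ almost everywhere near $t_*$. Outside $Z$ this holds because $\ddot w=F$. If $Z$ accumulates at $t_*$, then $F_+(t_*)\le0$, hence $F_-(t_*)\le-2\rho$, while $\ddot w=0$ almost everywhere on $Z$.

If $t_*=0$, put $t_0=0$. Otherwise there are times $t_0<t_*$ in $\{w<0\}\cup Z_+$ arbitrarily close to $t_*$, since by (R2) an open interval of zeros lies in $Z_+$. These times are attainable. For $t_1\in[t_*,t_*+\ell]\cap[0,T]$, the norm $\|m\|_{L^2(t_0,t_1)}=\|m\|_{L^2(t_0,t_*)}$ is as small as we wish. Since $t_1\notin Z_+$, Lemma 5.2 shows that $t_1$ is attainable. □

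## 6 Convergence of the Optimal Control Problems

We call the bounds $(\underline u,\bar u)$ *noncritical* if $v_0$ equals the infimum of $J_0$ over regular processes.

**Theorem 6.1.** Suppose that Assumption 2.1 holds.

1. For all bounds, $\liminf_{\varepsilon\to0}v_\varepsilon\ge v_0$. If there is no reduced process, then $\inf_uP_\varepsilon(u)\gtrsim1$ and $v_\varepsilon\asymp1/\varepsilon$.
2. Let the bounds be noncritical, and let a reduced process exist. Then $J_0$ has a minimizer and $v_\varepsilon\to v_0$. For every $\zeta>0$ there are feedback controls with $\limsup J_\varepsilon\le v_0+\zeta$ and $P_\varepsilon\le C_\zeta\,\varepsilon$.
3. In the situation of item 2, every sequence with $J_\varepsilon(u_\varepsilon)-v_\varepsilon\to0$ has a subsequence that converges to a minimizer of $J_0$ in the sense of Theorem 4.2. Along it, $i_\varepsilon\to m\pi(y)$ strongly in $L^2$. If $\alpha>0$, also $u_\varepsilon\to u$ strongly in $L^2$.
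4. Lebesgue-almost all pairs $0\le\underline u<\bar u$ are noncritical. For each fixed $\underline u\ge0$, all but countably many of those $\bar u$ for which every reduced process satisfies (R2) give noncritical bounds.

*Proof:* 1. By (19), bounded costs imply $P_\varepsilon\lesssim\sqrt\varepsilon$, so Theorem 4.2 gives the lower bound. If there is no reduced process, the same theorem excludes every sequence with $P_\varepsilon\to0$. The order of $v_\varepsilon$ then follows from (19) and $P_\varepsilon\le N^*$.

2 and 3. Applying Theorem 5.5 to nearly optimal regular processes gives the feedback controls and $\limsup v_\varepsilon\le v_0$. By Theorem 4.2, a sequence as in item 3 has a limit with $J_0\le v_0$, which is therefore a minimizer. Both terms of the cost are lower semicontinuous and their sum converges, so each of them converges. Weak convergence and convergence of norms give strong convergence.

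4. Regard $v_0$ as a function of the bounds. It is monotone in each variable, hence Lebesgue measurable. By Lemma 5.1, every process for the bounds $(\underline u+\theta,\bar u-\theta)$ with $\theta>0$ is regular for $(\underline u,\bar u)$. So the bounds are noncritical whenever
$$\lim_{\theta\downarrow0}v_0(\underline u+\theta,\bar u-\theta)=v_0(\underline u,\bar u).$$
By monotonicity, this fails at no more than countably many points of each line $\underline u+\bar u=\text{const}$. Fubini's theorem gives the first claim.

If all processes satisfy (R2), then those for the bounds $(\underline u,\bar u-\theta)$ are regular. It then suffices that $\bar u$ is a continuity point of the monotone function $v_0(\underline u,\cdot)$. □

For $\underline u=0$, condition (R2) can be checked from the data in the following situation.

**Corollary 6.2.** In addition to Assumption 2.1, let $\underline u=0$ and $\gamma=1$, and let $\mu,\beta$ depend on age only. Let $k\in C^2$ with $0<\underline k\le k\le\bar k$. In each of the two arguments of $k$, assume $\partial_\nu k=0$ on $\partial\Omega$ and $|\partial_ak|,|\nabla_xk|,|\Delta_xk|\le\Gamma k$. Let $N(t,a)$ be the age density of the disease-free total population, integrated over $\Omega$. Suppose that
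$$\frac{\underline k^2}{\bar k}N(t,0)-\frac{\bar k^2}{\underline k}N(t,a_{\max})>\|\mu\|_\infty+2\Gamma+2\|\sigma\|_\infty\Gamma(1+\Gamma)\qquad\text{on }[0,T].\tag{26}$$
Then the bounds $(0,\bar u)$ are noncritical for all but countably many $\bar u$.

*Proof:* The components of $mG$ sum to $m(1-\mathcal R)\pi$, which vanishes almost everywhere. Hence $\int_\Omega(S+V+R)\,dx=N$ along every reduced process.

The functions $\lambda$ and $\psi$ are positive mixtures of sections of $k$, so they inherit its Neumann condition and its differential inequalities. The normalizations in (5) give $\underline k^2/\bar k\le\chi\le\bar k^2/\underline k$. When $\mathcal R=1$, we have $\int q\chi=1$. By (11), $g$ is then at least the difference of the two sides of (26). Thus (R2) holds, and Theorem 6.1 applies. □

If a sufficiently small fraction of the population reaches the maximal age, (26) holds for all large multiples of such a kernel. For constant $k$, constant $\mu>0$ and a stationary population, (26) says exactly that the basic reproduction number exceeds one.

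## 7 Examples

Let $a_{\max}=1$, $\Omega=(0,1)$, $k=10$, $\beta=\gamma=1$ and $\mu=c=\varphi_1=\varphi_2=0$. Take $n=1$, $E_1=Q$, $\underline u=w_0=0$, $\alpha>0$ and $T\le1/2$. Let $S_0$ depend on age only, with $0<S_0\le1$, $S_0(0)=1$ and $S_0\le0.01$ on $[1/2,1]$. Put $V_0=0$ and $R_0=1-S_0$. Along reduced processes, $\mathcal R=10\int S$ and
$$\dot{\mathcal R}=g-(u+10m)\mathcal R,\qquad g=10(1-S(t,1))\in[9.9,10].$$
In particular, (R2) always holds.

**Example 7.1.** Let $\mathcal R(y_0)=1/2$. We compare (7) with the quasi-steady-state constraints $\mathcal R\le1$, $m\ge0$, $m(1-\mathcal R)=0$.

For $T=0.1$, the choice $u=m=0$ gives $w\le-t/2+5t^2\le0$. By Theorem 5.5, $v_\varepsilon\to0$. The quasi-steady-state constraints instead force $\int(u+10m)\ge0.49$, and so they predict a positive cost.

For $T=0.5$ and $\bar u\le5$, there is no reduced process. Indeed, while $w<0$ we have $\mathcal R\ge1.98-1.48e^{-5t}$, hence $w\ge0.98t-0.296$. So $w$ would have a first positive zero before $T$, where $\dot w=0$. Just before this zero, $\ddot w\ge9.9-5\mathcal R>0$, which contradicts $w<0$. Thus $v_\varepsilon\asymp1/\varepsilon$, although the quasi-steady-state model assigns a finite cost even to $u=0$.

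For $T=0.5$ and $\bar u>10$, the process $u=10$, $m=0$ is regular, and the outbreak can be prevented.

**Example 7.2.** Let $\mathcal R(y_0)=1$, $T=0.5$ and $\bar u\ge20$. The process $u=0$, $m=g/10$ is regular. So feedback with arbitrarily small vaccination cost keeps the prevalence of order $\varepsilon$.

Now vaccinate at rate $20$ on $[0,0.1]$ and then stop. A reduced process with this control would have $-0.0505\le w(0.1)<0$ and $\dot w(0.1)\ge-0.505$. Afterwards $\ddot w\ge9.9$ while $w<0$, so $w$ would reach zero with positive slope before $t=0.3$. This is impossible. By Theorem 4.2, the campaign is therefore followed by an outbreak whose size does not vanish as $\varepsilon\to0$.

## Conclusions

For noncritical control bounds, the vaccination problem of [3] with short infections reduces to a state-constrained problem on the demographic time scale. Feasibility of that problem decides whether outbreaks can be prevented. A nearly optimal plan can be chosen without reference to $\varepsilon$, and the fast dynamics are then handled by feedback.

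Several questions remain open. We do not know whether (R2) can be dropped for the particular bound $\underline u=0$, and we prove no convergence rate. The horizon is finite, so the stability of receding horizon control, also raised in [3], is not addressed. Finally, the memory in $w$ is carried by exponentially small prevalences. Imported cases or stochastic extinction, which are absent from (1), can be expected to modify it.
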